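# Capturing Ridge Functions from Point Queries by Bisection Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Daubechies, DeVore, Kerkyacharian and Picard showed that a ridge function $f(x)=g(a\cdot x)$ on $[0,1]^N$, with $g\in C^s[0,1]$, $s>1$, and $a$ nonnegative and compressible, can be approximated accurately from few adaptively chosen point values. Their proof rests on three theorems from compressed sensing. We give a short, self-contained proof which uses none of them. The values of $f$ along a monotone path in a small cube are, after normalization, the exact partial sums of a vector close to $a$. This vector is then found by repeatedly halving the heaviest block of coordinates. The algorithm is explicit and deterministic, and it attains the original error bound with at most $2L+1$ queries.

## 1 Introduction

Smoothness alone does not make a function on $\Omega=[0,1]^N$ recoverable from a moderate number of samples when $N$ is large. Some structure is needed, and one of the simplest models is the ridge function $f(x)=g(a\cdot x)$, where the profile $g$ and the direction $a$ are both unknown. Cohen, Daubechies, DeVore, Kerkyacharian and Picard [5] showed how to recover such a function from point queries when $a$ is nonnegative. The purpose of this paper is to give an elementary proof of their main theorem.

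In [5], difference quotients of $f$ give perturbed inner products of $a$ with the rows of a random Bernoulli matrix, and these are decoded by $\ell_1$ minimization. The analysis needs the restricted isometry property, the instance optimality of the decoder, and a mapping property of Bernoulli matrices which absorbs the perturbation. Later work on compressible directions, under other hypotheses on $g$, also relies on compressed sensing [8, 9]. Doerr and Mayer [7] extend the algorithm of [5] to directions with unknown signs, leaving out the sparse recovery step. We know of no earlier proof of the theorem that avoids compressed sensing.

We now fix the setting. Let $\Delta_N$ be the set of $a\in\mathbb R^N$ with nonnegative entries summing to one. Write $a_1^*\ge\dots\ge a_N^*$ for the entries of $a\in\Delta_N$ in decreasing order. For $0<q<1$ and integers $k\geq 0$, put
$$\|a\|_{w\ell_q^N}:=\max_j j^{1/q}a_j^*,\qquad \sigma_k(a):=\sum_{j>k}a_j^* .$$
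(This is the standard weak $\ell_q$ norm, the one used in (2.5) of [5].) If $r$ is the integer with $r<s\le r+1$, put
$$\|g\|_{C^s}:=\sum_{j=0}^r\|g^{(j)}\|_{C[0,1]}+\sup_{t\ne u}\frac{|g^{(r)}(t)-g^{(r)}(u)|}{|t-u|^{s-r}} .$$
The class $\mathcal R(s,q;M_0,M_1)$ consists of the functions $f(x)=g(a\cdot x)$ with $a\in\Delta_N$, $\|g\|_{C^s}\le M_0$ and $\|a\|_{w\ell_q^N}\le M_1$.

Fix $\bar s>0$ and an integer $S\ge2$. The main result of [5], stated there as (1.5) and Theorem 3.2, is the following. For every $L\ge1$ there is an adaptive algorithm, using $2L+1+\lceil (2S/\bar s)\log_2L\rceil$ queries and no knowledge of $s,q,M_0,M_1$, whose output $\hat f$ satisfies
$$\|f-\hat f\|_{C(\Omega)}\le CM_0\Big(L^{-s}+C_1M_1\,\epsilon(N,L)^{1/q-1}\Big)\tag{1.1}$$
for all $f\in\mathcal R(s,q;M_0,M_1)$ with $1+\bar s\le s\le S$. Here $C$ depends only on $\bar s$ and $S$, the constant $C_1$ depends only on $q$, and
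$$\epsilon(N,L):=\begin{cases}\dfrac{1+\log(N/L)}{L},&L<N,\\[4pt] 0,&L\ge N.\end{cases}$$
We take the logarithm to be natural; another base would only change $C_1$.

We prove this statement with at most $2L+1$ queries. We keep the first two querying steps of [5], which sample $g$ and locate a short interval on which it is steep, and we replace the third. In the new step the difference quotients telescope, so that we receive *exact* partial sums of a single vector $b$ close to $a$. There is then no measurement error to control, and a pigeonhole argument shows that bisection recovers $b$.

Bisection is a familiar way to find the large entries of a vector. It is used for heavy hitters in [6] and for adaptive sensing of sparse vectors in [1, 4, 10]. The last two of these treat nonnegative vectors and are the closest to Lemma 2.2 below. Error bounds for heavy hitters in terms of the tail $\sigma_k$ appear in [2]. Greedy dyadic subdivision goes back at least to [3], and §5 of [5] applies it to a monotone profile. Lemma 2.2 is a variant of these ideas. Our contribution is the telescoping reduction to it, and the short proof of (1.1) which results.

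In §2 we prove two preliminary lemmas. The algorithm and the proof of (1.1) are in §3, and §4 contains some remarks.

## 2 Approximation preliminaries

We begin with the approximation of $g$, which is standard. Let $n\ge1$, $t_i:=i/n$ for $0\le i\le n$, and $p:=\min(S-1,n)$. For each cell $[t_{i-1},t_i]$, fix $p+1$ consecutive nodes which include its two endpoints. On this cell, let $\hat g$ be the polynomial of degree at most $p$ which interpolates $g$ at these nodes. The function $\hat g$ is continuous on $[0,1]$. Put
$$A:=n\max_{1\le i\le n}|g(t_i)-g(t_{i-1})| .$$

**Lemma 2.1** *If $1<s\le S$ and $\|g\|_{C^s}\le M_0$, then, with $C$ depending only on $S$,*
$$\|g-\hat g\|_{C[0,1]}\le CM_0n^{-s},\qquad |\hat g(t)-\hat g(u)|\le CA|t-u|,\quad t,u\in[0,1].$$

**Proof:** Fix a cell $[t_{i-1},t_i]$ and let $\ell_j$ be the Lagrange basis for its nodes $t_j$. Rescaling the nodes to $0,\dots,p$ shows that $\sum_j|\ell_j|\le C$ and $\sum_j|\ell_j'|\le Cn$ on the cell. For every polynomial $P$ of degree at most $p$, we have on the cell
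$$\hat g-P=\sum_j\big(g(t_j)-P(t_j)\big)\ell_j .\tag{2.1}$$

If $p=S-1$, let $P$ be the Taylor polynomial of $g$ at $t_i$ of degree $r$, where $r<s\le r+1$. Otherwise $n<S$, and we take $P=0$. In both cases $|g-P|\le M_0(S/n)^s$ on the cell and at its nodes, so (2.1) gives the first estimate.

Next take for $P$ the constant $g(t_i)$. Since $|g(t_j)-g(t_i)|\le SA/n$ at the nodes, differentiating (2.1) gives $|\hat g'|\le CA$ on the cell. The second estimate follows because $\hat g$ is continuous. □

We turn to the approximation of a vector $b\in\mathbb R^N$ whose entries sum to one, when we may ask for its partial sums $b_1+\dots+b_j$. For a set $T$ of indices, we call $b(T):=\sum_{j\in T}b_j$ its *mass*. A *block* is a set of consecutive indices.

**Splitting procedure.** Start with the single block $\{1,\dots,N\}$. Among the current blocks with more than one element, choose one of largest mass, and split it into two blocks whose sizes differ by at most one. One new partial sum determines the masses of both. Stop after $L$ splits, or earlier if all blocks are singletons. Let $\hat b$ be the vector obtained by spreading the mass of each final block evenly over that block.

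From now on we set
$$k:=\Big\lfloor\frac1{12\,\epsilon(N,L)}\Big\rfloor\quad\text{if }L<N,\qquad k:=N\quad\text{if }L\ge N.\tag{2.2}$$

**Lemma 2.2** *If $b\in\Delta_N$, then $\hat b\in\Delta_N$ and $\|b-\hat b\|_{\ell_1^N}\le4\sigma_k(b)$.*

**Proof:** Clearly $\hat b\in\Delta_N$. Let $U$ be the union of the final blocks with more than one element. The vectors $b$ and $\hat b$ agree outside $U$ and have the same mass on $U$, so $\|b-\hat b\|_{\ell_1^N}\le2b(U)$. We may therefore assume $U\ne\emptyset$. Then $L$ splits were made, and $L<N$.

Let $\theta:=\max_{j\in U}b_j$. At every step, the block containing the maximizing index was eligible for splitting. Hence each of the $L$ split blocks has mass at least $\theta$.

Say that a block has generation $i$ if it arises from $\{1,\dots,N\}$ by $i$ halvings. There are at most $2^i$ such blocks. They are disjoint and have size at most $\lceil N/2^i\rceil$, so they can be split only if $2^i<N$. The generations with $2^i\le L/4$ contain at most $L/2$ blocks in all. Thus at least $L/2$ split blocks lie in generations with $L/4<2^i<N$. The number of these generations is at most
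$$3+\log_2(N/L)\le3L\,\epsilon(N,L),$$
so one of them contains at least $1/(6\epsilon(N,L))\ge2k$ split blocks.

Let $K$ be a set of indices of $k$ largest entries of $b$. At least $k$ of the disjoint blocks just found miss $K$, and so $k\theta\le\sigma_k(b)$. Therefore
$$b(U)\le b(U\cap K)+\sigma_k(b)\le k\theta+\sigma_k(b)\le2\sigma_k(b).\qquad\square$$

## 3 An adaptive query algorithm

Given $L\ge1$, let $n:=\lceil L/2\rceil$. Write $\mathbf 1:=(1,\dots,1)$, and let $e_1,\dots,e_N$ be the coordinate vectors. Since $f(t\mathbf 1)=g(t)$, each value of $g$ costs one query. By the *slope* of an interval $[t,u]$ we mean $(g(u)-g(t))/(u-t)$.

**QSTEP1: Sample the profile.** Query $g(t_0),\dots,g(t_n)$.

**QSTEP2: Find a short steep interval.** Start with a cell $[t_{i-1},t_i]$ whose slope has absolute value $A$. Query $g$ at the midpoint and keep a half whose slope is largest in absolute value. Do this $n-1$ times. The slope of an interval is the mean of the slopes of its halves, so the absolute value of the slope never decreases. We end with an interval $I=[\alpha,\alpha+\delta]$, of slope $D$, such that
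$$\delta\le2^{1-n},\qquad |D|\ge A.\tag{3.1}$$

**QSTEP3: Split along a staircase.** Skip this step if $D=0$. Otherwise consider the points
$$v_j:=\alpha\mathbf 1+\delta(e_1+\dots+e_j)\in I^N,\qquad j=0,\dots,N,$$
which lead from $\alpha\mathbf 1$ to $(\alpha+\delta)\mathbf 1$. Define the vector $b$, without computing it, by
$$b_j:=\frac{f(v_j)-f(v_{j-1})}{\delta D},\qquad j=1,\dots,N.$$
Its partial sums telescope:
$$b_1+\dots+b_j=\frac{f(v_j)-g(\alpha)}{\delta D}.$$
So the entries of $b$ sum to one, and each partial sum costs one query. Run the splitting procedure on $b$ to obtain $\hat b$.

These steps use at most $(n+1)+(n-1)+L\le2L+1$ queries. The reconstruction also has two parts.

**RSTEP1: The profile.** Form the interpolant $\hat g$ of §2 from the values obtained in QSTEP1.

**RSTEP2: The direction.** If $D\ne0$ and $\hat b\in\Delta_N$, set $\hat a:=\hat b$. Otherwise set $\hat a:=e_1$.

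The output is $\hat f(x):=\hat g(\hat a\cdot x)$. It is defined on all of $\Omega$ because $\hat a\in\Delta_N$.

For the analysis, assume $\|g\|_{C^s}\le M_0$ with $1+\bar s\le s\le S$, and put $\beta:=\min(\bar s,1)$. The direction cannot be found accurately when $D$ is tiny, but then it hardly matters. We therefore weight its error by $|D|$.

**Lemma 3.1** *We have $|D|\,\|a-\hat a\|_{\ell_1^N}\le M_0\big(2\delta^\beta+8\sigma_k(a)\big)$.*

**Proof:** The bound on $\|g\|_{C^s}$ gives $|g'|\le M_0$ and $|g'(t)-g'(u)|\le M_0|t-u|^\beta$. (For $s>2$, use $|g''|\le M_0$.) Since $D$ is a value of $g'$ on $I$, it follows that $|D|\le M_0$ and
$$|g'-D|\le\eta:=M_0\delta^\beta\quad\text{on }I.$$

If $|D|\le\eta$, the lemma follows from $\|a-\hat a\|_{\ell_1^N}\le2$.

Suppose $|D|>\eta$. The numbers $a\cdot v_{j-1}$ and $a\cdot v_j$ lie in $I$ and differ by $\delta a_j$. By the mean value theorem, $b_j=a_jg'(\xi_j)/D$ for some $\xi_j\in I$, and so
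$$|b_j-a_j|\le\frac{\eta}{|D|}\,a_j\le a_j .$$
In particular $0\le b_j\le2a_j$ for all $j$. Hence $b\in\Delta_N$ and $\sigma_k(b)\le2\sigma_k(a)$. By Lemma 2.2, $\hat a=\hat b$ and
$$\|a-\hat a\|_{\ell_1^N}\le\|a-b\|_{\ell_1^N}+\|b-\hat b\|_{\ell_1^N}\le\frac{\eta}{|D|}+8\sigma_k(a).$$
Multiplying by $|D|\le M_0$ completes the proof. □

**Theorem 3.2** *For all $N,L\ge1$, the algorithm above makes at most $2L+1$ queries. If $f\in\mathcal R(s,q;M_0,M_1)$ with $1+\bar s\le s\le S$ and $0<q<1$, then*
$$\|f-\hat f\|_{C(\Omega)}\le CM_0\big(L^{-s}+\sigma_k(a)\big)\le CM_0\Big(L^{-s}+C_1M_1\,\epsilon(N,L)^{1/q-1}\Big),\tag{3.2}$$
*where $k$ is given by (2.2), $C$ depends only on $\bar s$ and $S$, and $C_1=12^{1/q-1}/(1-q)$.*

**Proof:** Let $x\in\Omega$. By Lemma 2.1, the inequality $A\le|D|$, and Lemma 3.1,
$$\begin{aligned}|f(x)-\hat f(x)|&\le|g(a\cdot x)-\hat g(a\cdot x)|+|\hat g(a\cdot x)-\hat g(\hat a\cdot x)|\\&\le CM_0n^{-s}+C|D|\,\|a-\hat a\|_{\ell_1^N}\\&\le CM_0\big(n^{-s}+\delta^\beta+\sigma_k(a)\big).\end{aligned}$$
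By (3.1), $\delta^\beta\le2^{-\beta(n-1)}\le Cn^{-S}\le Cn^{-s}$. Also $n^{-s}\le2^SL^{-s}$. This proves the first inequality in (3.2).

If $L\ge N$, then $\sigma_k(a)=0$ and we are done. If $L<N$, then $k+1>1/(12\epsilon(N,L))$, and comparison with an integral gives
$$\sigma_k(a)\le M_1\sum_{j>k}j^{-1/q}\le\frac{M_1}{1-q}(k+1)^{1-1/q}\le C_1M_1\,\epsilon(N,L)^{1/q-1}.\qquad\square$$

## 4 Concluding remarks

### 4.1 Comparison with [5]

Theorem 3.2 gives the error bound of [5] over the same classes, with the same dependence of the constants, and within the same query budget. The proof uses only Lagrange interpolation, Taylor's formula and counting. The algorithm needs no random matrix, no convex program, and no separate construction for $L\ge N$. Its query points are chosen without knowledge of $\bar s$ or $S$, and $S$ enters only as the order of the interpolation.

The cost is a greater use of adaptivity. Both algorithms are adaptive, but the third querying step of [5] can be made in one batch, whereas ours is sequential.

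### 4.2 The role of nonnegativity

As in [5], the assumption $a\in\Delta_N$ gives access to $g$ on the diagonal of $\Omega$. We use it a second time in Lemma 2.2, where it ensures that a large entry cannot be hidden in a block of small mass. Some assumption of this kind is needed: when the signs of $a$ are unknown and $a$ is only bounded in $\ell_1$, the problem suffers from the curse of dimensionality [7].

### 4.3 The depth of the bisection

The only property of $\delta$ used in the proof is $\delta^\beta\le Cn^{-S}$. If $\bar s$ is known, then $\lceil(S/\beta)\log_2n\rceil$ halvings in QSTEP2 suffice, and $\delta$ is only polynomially small. This is the natural choice when the values of $f$ are inexact. The supplementary results of [5] on inexact values and on monotone profiles with $s\le1$ are not treated here.

## References

[1] A. Aldroubi, H. Wang and K. Zarringhalam, *Sequential adaptive compressed sampling via Huffman codes*, Sampl. Theory Signal Image Process., **10** (2011), 231–254.

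[2] R. Berinde, G. Cormode, P. Indyk and M. Strauss, *Space-optimal heavy hitters with strong error bounds*, Proc. ACM PODS, 2009.

[3] M. Sh. Birman and M. Z. Solomyak, *Piecewise polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., **73** (1967), 331–355.

[4] G. Braun, S. Pokutta and Y. Xie, *Info-greedy sequential adaptive compressed sensing*, arXiv:1407.0731.

[5] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard, *Capturing ridge functions in high dimensions from point queries*, Constr. Approx., **35** (2012), 225–243. Numbering refers to the preprint of April 15, 2011.

[6] G. Cormode and S. Muthukrishnan, *An improved data stream summary: the count-min sketch and its applications*, J. Algorithms, **55** (2005), 58–75.

[7] B. Doerr and S. Mayer, *The recovery of ridge functions on the hypercube suffers from the curse of dimensionality*, arXiv:1903.10223.

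[8] M. Fornasier, K. Schnass and J. Vybíral, *Learning functions of few arbitrary linear parameters in high dimensions*, Found. Comput. Math., **12** (2012), 229–262.

[9] A. Kolleck and J. Vybíral, *On some aspects of approximation of ridge functions*, arXiv:1406.1747.

[10] M. Malloy and R. Nowak, *Near-optimal adaptive compressed sensing*, arXiv:1306.6239.
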